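\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[nocompress]{cite}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\BS}{\mathcal{B}_S}
\newcommand{\BB}{\mathcal{B}_B}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{On the Effect of the Planner's Reasoning Depth\\ in Nonlinear and Networked Mixed Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Level-$k$ reasoning describes market participants who carry out only finitely many steps of strategic thinking. For a mixed duopoly with linear demand and a common linear cost, Yi and Wei proved that social welfare is single-peaked in the social planner's level, with the peak one level above its opponent. In this paper, we generalize and sharpen their theorem. First, for a single market with log-concave inverse demand, convex costs and arbitrary level-0 outputs, we give a necessary and sufficient condition for single-peakedness. We then consider networks with linear demand, convex costs and convex constraints, where self-interested firms that share a bus are in equilibrium with one another. For any two planner levels at odd distance from the firms' level, we determine the best constant that bounds one welfare loss by the other. With one self-interested firm per bus, overshooting the optimal level by $2n$ costs at most $4^{-n}$ times as much as undershooting it by $2n$. Along these levels, welfare rises toward the peak in every such network, but with two buses it need not keep falling after the peak. Finally, we show that in the original duopoly every planner above the peak does at least as well as every planner two or more levels below it, and that this ranking can fail under strictly concave demand.
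\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{P}{ublic} entities compete with private firms in many engineered markets. In an electricity system, a publicly owned generator or a system operator pursues social welfare, while private generators pursue profit and all deliveries must respect the limits of the grid. Such mixed markets are usually studied at Nash equilibrium \cite{DeFraja,Cai}. Field evidence suggests, however, that the participants differ considerably in strategic sophistication \cite{Hortacsu}.

Level-$k$ reasoning \cite{Nagel,Stahl} is a simple model of these differences. The behavior of level 0 is specified in advance, and each higher level optimizes against the level just below it. Yi and Wei \cite{YiWei} applied this model to a Cournot duopoly between a self-interested firm of level $k$ and a benevolent social planner of level $k+\Delta$. Their main theorem \cite[Theorem 1]{YiWei} states that welfare is weakly increasing in $\Delta$ for $\Delta\le1$ and weakly decreasing for $\Delta\ge1$.

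The location of the peak follows from the definition, since a level-$(k+1)$ planner predicts its opponent correctly. The substance of the theorem is the ordering of all the other levels. Its proof uses closed-form outputs, which are available because there is one market, demand is linear, and both firms have the same constant marginal cost. The theorem also does not say how large the welfare differences are, or how the two sides of the peak compare. Yi and Wei raise the last question and explore it numerically, and they list general production costs as future work.

We study three questions:

\vspace{4pt}
\noindent\textbf{Question 1.} For which demands, costs and level-0 behaviors is welfare single-peaked in the planner's level?

\vspace{4pt}
\noindent\textbf{Question 2.} What remains true in a network, and how do the welfare losses of different levels compare in size?

\vspace{4pt}
\noindent\textbf{Question 3.} Is it better for the planner to reason too much or too little?

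\vspace{4pt}
Throughout, the self-interested firms have a common level $k$. When several of them share a bus, they play the Cournot equilibrium among themselves, given their belief about the planner. With one such firm per bus, this is ordinary level-$k$ reasoning. Our contributions are as follows.
\begin{itemize}
\item First, we answer Question 1 for a single market with log-concave inverse demand and convex costs. Welfare is always single-peaked along odd $\Delta$. Apart from one explicit degenerate case, it is single-peaked along all $\Delta$ for every $k$ exactly when the planner's level-1 output lies between its level-0 and level-2 outputs (Theorem \ref{thm:single}). This contains the theorem of \cite{YiWei}. If a common quadratic cost is added to their duopoly, the conclusion survives for all capacities exactly when the slope of marginal cost is at most $1/\sqrt2$ times the absolute slope of inverse demand.
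\item Second, we treat networks with linear demand, arbitrary convex costs and constraints, and at most $N$ self-interested firms per bus. Let $L_k(\Delta)$ be the welfare loss relative to $\Delta=1$, and let $\kappa=1+1/N$. For odd $\Delta<0$ and odd $\Delta'>\Delta$, we prove (Theorem \ref{thm:network})
\[
L_k(\Delta')\le\left(\frac{\kappa^{(1-\Delta')/2}-1}{\kappa^{(1-\Delta)/2}-1}\right)^{2}L_k(\Delta).
\]
Every one of these constants is attained, and no other pair of distinct odd gaps different from 1 admits a finite constant (Theorem \ref{thm:sharp}). In particular, along odd gaps, the increasing half of the theorem of \cite{YiWei} holds in all these networks, while the decreasing half fails with two buses.
\item Finally, we answer Question 3. In these networks, overshooting the optimal level by $2n$ costs at most $\kappa^{-2n}$ times as much as undershooting it by $2n$. In a duopoly with convex, log-concave inverse demand and a planner whose output increases with its level, every $\Delta\ge0$ is at least as good as every $\Delta\le-1$ (Theorem \ref{thm:convex}). This covers the market of \cite{YiWei}.
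\end{itemize}

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:model} and \ref{sec:levelk} set up the markets and the reasoning model. Section \ref{sec:single} treats a single market and Section \ref{sec:network} treats networks. Section \ref{sec:compare} compares the two sides of the peak, Section \ref{sec:numerical} gives worked examples, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:single}--\ref{app:sharp} contain the remaining proofs.

\section{Related Work}\label{sec:related}

Our analysis draws on mixed oligopoly theory, level-$k$ models, and the theory of alternating optimization. We review these in turn and indicate which ideas we borrow.

\subsection{Cournot competition in mixed markets}
De Fraja and Delbono \cite{DeFraja} study a welfare-maximizing public firm in a Cournot oligopoly. Cai \textit{et al.} \cite{Cai} consider a network of markets with linear demand, in which a market maker controls transport. They show that this game has a potential in the sense of \cite{Monderer} for a range of market maker objectives, including welfare. We use their potential.

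For a single market, log-concavity of inverse demand is a standard condition for decreasing best responses and uniqueness of equilibrium \cite{Amir,vonMouche}. Lemma \ref{lem:single} below is of this type, and its proof follows the aggregation method of Szidarovszky and Yakowitz \cite{SY}.

\subsection{Level-\textit{k} reasoning}
The model goes back to Nagel \cite{Nagel} and Stahl and Wilson \cite{Stahl}; see \cite{Crawford} for a survey. Runco \cite{Runco} applies it to a Cournot duopoly of profit maximizers, and Yi and Wei \cite{YiWei} to a mixed duopoly. More recently, Ebrahimi \textit{et al.} \cite{Ebrahimi} study how the transparency of a network affects welfare under a cognitive hierarchy. Iterating monotone best responses is a classical technique \cite{Milgrom}, and it underlies the sufficiency part of Theorem \ref{thm:single}.

\subsection{Alternating optimization}
In a two-player potential game, a chain of level-$k$ beliefs is a run of alternating maximization. Convergence rates for this method follow from the five-point property of Csisz\'ar and Tusn\'ady \cite{CT,Leger}, and worst-case rates for the closely related difference-of-convex algorithm appear in \cite{AKZ}.

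Closer to our question, the iterates of the proximal point method \cite{DDDL} and of the proximal gradient method \cite{Bohm} are \emph{self-contracted}: their distance to any fixed later iterate decreases. The three-point inequality of Chen and Teboulle \cite{ChenTeboulle} yields a similar monotonicity for Bregman distances. The qualitative fact that welfare rises toward its peak is an analogue of these results, which motivated Lemma \ref{lem:key}. That lemma gives the exact factor by which the loss against a later iterate shrinks at each step. We are not aware of an earlier statement of this factor.

\begin{table*}[t]
\centering
\caption{Models of competition with a welfare-maximizing planner}
\label{tab:compare}
\begin{tabular}{llllll}
\hline
\textbf{Work} & \textbf{Inverse demand} & \textbf{Costs} & \textbf{Markets} & \textbf{Level 0} & \textbf{Welfare as a function of the planner's level}\\
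\hline
Cai \textit{et al.} \cite{Cai} & Linear & Convex & Network & -- & Not studied (Nash equilibrium)\\
Yi and Wei \cite{YiWei} & Linear & Common, linear & One & Midpoints & Single-peaked\\
Section \ref{sec:single} & Log-concave & Convex & One & Arbitrary & Exact condition for single-peakedness\\
Section \ref{sec:network} & Linear & Convex & Network & Arbitrary & Best constants for all pairs of odd gaps\\
\hline
\end{tabular}
\end{table*}

\subsection{Open issues and the present contribution}
To our knowledge, \cite[Theorem 1]{YiWei} is the strongest available result on how welfare varies with the planner's level. Its network limit acts as a scalar capacity, so it does not cover a planner that serves several markets. We replace its closed-form analysis by order arguments in a single market and by potential inequalities in a network. Table \ref{tab:compare} summarizes the differences.

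\section{Model}\label{sec:model}
We describe two classes of markets, \emph{single markets} and \emph{networked markets}. Both contain the duopoly of \cite{YiWei}.

\subsection{Demand side}
One commodity is consumed at $J$ buses. A consumption vector $q$ gives utility $u(q)$, and the prices are $p(q)=\nabla u(q)$.

In a \emph{single market}, $J=1$. The inverse demand $p$ is continuously differentiable on $[0,\infty)$ with $p'<0$, and $\log p$ is concave on the interval where $p>0$.

In a \emph{networked market}, $J$ is arbitrary and
\[
u(q)=\sum_{j=1}^J\Big(b_jq_j-\frac{a_j}{2}q_j^2\Big),\qquad a_j>0,
\]
for all $q\in\mathbb{R}^J$. Here we use the inner product $\langle v,w\rangle=\sum_ja_jv_jw_j$ and its norm $\|\cdot\|$.

\subsection{Supply side}
There are finitely many self-interested firms. Firm $i$ supplies $x^i\in X_i\subset\mathbb{R}^J$ at cost $C_i(x^i)$. We write $\bx$ for the profile of their supplies and $x=\sum_ix^i$ for the aggregate. The planner $B$ supplies $y\in K\subset\mathbb{R}^J$ at cost $C_B(y)$. All feasible sets are nonempty, compact and convex, and all costs are continuous and convex. Firm $i$ maximizes its profit and the planner maximizes welfare:
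\begin{align*}
\pi_i(\bx,y)&=p(x+y)^{\top}x^i-C_i(x^i),\\
W(\bx,y)&=u(x+y)-\sum\nolimits_iC_i(x^i)-C_B(y).
\end{align*}

In a single market, $X_i=[0,\bar x_i]$ and $K=[0,f]$, and the costs are also nondecreasing and continuously differentiable.

In a networked market, firm $i$ is \emph{active} at bus $j$ if some point of $X_i$ has a nonzero $j$-th coordinate. We assume that at most $N\ge1$ self-interested firms are active at each bus, and we set
\[
\kappa=1+1/N.
\]
A firm may be active at many buses, and costs need not be separable across buses.

\subsection{Examples in electricity markets}
The duopoly of \cite{YiWei} has $p(q)=b-aq$, one self-interested firm, a common marginal cost $c\in[0,b)$, and a line limit $f\le Q=(b-c)/a$.

Now consider any grid under the DC power flow model. Let $y$ be the vector of net deliveries that the planner makes by operating its generators and the lines. The feasible deliveries form a polytope $K$, and the least generation cost of delivering $y$ is convex in $y$. This is a networked market. A system operator without generators is the case $C_B=0$ and $\sum_jy_j=0$, as in \cite{Cai}.

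\section{Level-\textit{k} Reasoning}\label{sec:levelk}
Let $\BB(x)$ be the planner's best response to the aggregate supply $x$. Let $\BS(y)$ be the aggregate supply at the Nash equilibrium among the self-interested firms when they expect the planner to supply $y$. If no two of these firms share a bus, their profits do not depend on one another's choices, and $\BS(y)$ is the sum of their individual best responses. The next two lemmas show that both maps are well defined. They are proved in Appendices \ref{app:single} and \ref{app:potential}.

\begin{lemma}\label{lem:single}
In a single market, the self-interested firms have a unique equilibrium for each $y\ge0$. The maps $\BS$ and $\BB$ are single-valued, nonincreasing and $1$-Lipschitz.
\end{lemma}

\begin{lemma}\label{lem:potential}
In a networked market, let
\[
\Phi(\bx,y)=W(\bx,y)-\tfrac12\sum\nolimits_i\|x^i\|^2 .
\]
For each $y$, the self-interested firms have a unique equilibrium $\bx(y)$, and it maximizes $\Phi(\cdot,y)$. For all feasible $\bx,\bx',y,y'$,
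\begin{align}
\Phi(\bx,\BB(x))-\Phi(\bx,y)&\ge\tfrac12\|\BB(x)-y\|^2,\label{eq:B}\\
\Phi(\bx(y),y)-\Phi(\bx,y)&\ge\tfrac{\kappa}{2}\|\BS(y)-x\|^2,\label{eq:S}
\end{align}
and
\begin{multline}\label{eq:X}
\Phi(\bx,y)+\Phi(\bx',y')-\Phi(\bx,y')-\Phi(\bx',y)\\=-\langle x-x',y-y'\rangle .
\end{multline}
\end{lemma}

\textit{i) Level-0 behavior:} The level-0 supplies are arbitrary feasible points. We denote the firms' aggregate by $q_S^{(0)}$ and the planner's supply by $q_B^{(0)}$. The choice in \cite{YiWei} is the pair of midpoints $q_S^{(0)}=Q/2$ and $q_B^{(0)}=f/2$.

\textit{ii) Level-$k$ behavior:} For $k\ge1$,
\[
q_S^{(k)}=\BS(q_B^{(k-1)}),\qquad q_B^{(k)}=\BB(q_S^{(k-1)}).
\]

Let $W_k(y)$ be the welfare when the self-interested firms have level $k\in\mathbb{N}=\{0,1,\dots\}$ and the planner supplies $y$. This function is strictly concave and is maximized over $K$ at $q_B^{(k+1)}$. Up to an additive constant, it depends on the firms only through $q_S^{(k)}$. For an integer gap $\Delta\ge-k$, the \emph{level-$k$ performance} is $W_k(q_B^{(k+\Delta)})$, and the \emph{welfare loss} is
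\[
L_k(\Delta)=W_k(q_B^{(k+1)})-W_k(q_B^{(k+\Delta)})\ge0 .
\]
We call the performance \emph{single-peaked} if it is weakly increasing in $\Delta$ for $\Delta\le1$ and weakly decreasing for $\Delta\ge1$.

The recursion gives $q_B^{(\ell+2)}=T(q_B^{(\ell)})$, where $T=\BB\circ\BS$. The planner's even and odd levels therefore form two separate orbits of $T$. The odd gaps $\Delta$ are exactly those on the same orbit as the optimal level $k+1$.

\section{Level-\textit{k} Social Welfare Performance in a Single Market}\label{sec:single}
The following theorem shows that the first three planner levels decide the shape of welfare for all $k$.

\begin{theorem}\label{thm:single}
Consider a single market.
\begin{enumerate}[label=(\roman*)]
\item For every $k$, the level-$k$ performance is single-peaked along the odd gaps.
\item It is single-peaked along all gaps for every $k$ if and only if one of the following holds:
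\begin{enumerate}[label=(\alph*)]
\item $q_B^{(1)}$ lies weakly between $q_B^{(0)}$ and $q_B^{(2)}$;
\item $q_S^{(1)}=q_S^{(2)}$, $q_B^{(2)}$ lies strictly between $q_B^{(0)}$ and $q_B^{(1)}$, and $W_1(q_B^{(0)})\le W_1(q_B^{(1)})$.
\end{enumerate}
\end{enumerate}
Under (a), the sequence $q_B^{(\ell)}$ is monotone.
\end{theorem}

\begin{proof}
Write $x_\ell=q_S^{(\ell)}$ and $y_\ell=q_B^{(\ell)}$. The function $W_k$ is strictly increasing on $[0,y_{k+1}]$ and strictly decreasing on $[y_{k+1},f]$. Hence it is single-peaked along any monotone sequence through $y_{k+1}$. By Lemma \ref{lem:single}, $T$ is nondecreasing, so each of its orbits is monotone. This proves (i).

Suppose (a) holds, say $y_0\le y_1\le y_2$. Since $y_\ell\le y_{\ell+1}$ implies $y_{\ell+2}\le y_{\ell+3}$, the whole sequence is nondecreasing, and single-peakedness follows. The reverse order is handled in the same way.

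Suppose (b) holds. Then $\BS$ is constant between $y_0$ and $y_1$, and this interval contains $y_2$. By induction, $x_k=x_1$ for $k\ge1$ and $y_\ell=y_2$ for $\ell\ge2$. For $k\ge1$ we obtain $W_k(y_0)\le W_k(y_1)\le W_k(y_2)$, followed by a constant sequence. For $k=0$ we obtain $W_0(y_0)\le W_0(y_1)\ge W_0(y_2)$, followed by a constant sequence. Both patterns are single-peaked.

Conversely, suppose the performance is single-peaked for every $k$ and (a) fails. We treat $y_1>\max\{y_0,y_2\}$; the case $y_1<\min\{y_0,y_2\}$ follows by reversing all inequalities between outputs. We have $y_3=T(y_1)\ge T(y_0)=y_2$. If $y_2<y_3\le y_1$, then $W_0(y_2)<W_0(y_3)$, which is a contradiction for $k=0$. If $y_2<y_1<y_3$, then $W_2(y_1)>W_2(y_2)$, which is a contradiction for $k=2$. Thus $y_3=y_2$.

Single-peakedness for $k=1$ gives $W_1(y_0)\le W_1(y_1)$, which rules out $y_2\le y_0<y_1$. Therefore $y_0<y_2<y_1$, and $y_2$ is interior to $[0,f]$. The planner's first-order conditions give
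\[
p(x_1+y_2)=C_B'(y_2)=p(x_2+y_2).
\]
Hence $x_1=x_2$, and (b) holds.
\end{proof}

Case (b) is degenerate, since the firms' supply does not react to the planner between $q_B^{(0)}$ and $q_B^{(1)}$. For the level-0 behavior of \cite{YiWei}, the criterion becomes one inequality on demand and cost.

\begin{corollary}\label{cor:midpoint}
Consider a single market in which $\log p$ is strictly concave where $p>0$. Suppose there is one self-interested firm, with feasible set $[0,Q]$, and that it shares a cost $C$ with the planner, where $Q>0$ and $p(Q)=C'(Q)$. Let $q_S^{(0)}=Q/2$ and $q_B^{(0)}=f/2$. Define $f^*$ by $p(Q/2+f^*)=C'(f^*)$, and let $t=(Q+f^*)/2$. The performance is single-peaked for every $k$ and every $f\in(0,Q]$ if and only if
\begin{equation}\label{eq:criterion}
p(t)+\frac{Q}{2}\,p'(t)\le C'(Q/2).
\end{equation}
\end{corollary}

\begin{proof}
Since $p(Q)\ge C'(Q/2)$ and $p(3Q/2)<C'(Q)$, the value $f^*$ exists, is unique, and lies in $[Q/2,Q)$. Let $\hat{\mathcal B}$ be the planner's best response at capacity $Q$, so that $\BB=\min\{\hat{\mathcal B},f\}$ and $\hat{\mathcal B}(Q/2)=f^*$. In the notation of the previous proof,
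\[
y_0=f/2\le y_1=\min\{f,f^*\}.
\]
The firm's marginal profit changes sign at most once, from positive to negative (Appendix \ref{app:single}). Thus \eqref{eq:criterion} is equivalent to $\BS(f^*/2)\le Q/2$.

Assume \eqref{eq:criterion}. The map $g=\hat{\mathcal B}\circ\BS$ is nondecreasing and $1$-Lipschitz, and $g(f^*/2)\ge f^*$. If $f\ge f^*$, then $g(f/2)\ge f^*$. If $f<f^*$, then $g(f/2)\ge f^*-(f^*-f)/2\ge f$. In both cases $y_2=\min\{g(f/2),f\}\ge y_1$, so (a) holds.

Now assume that \eqref{eq:criterion} fails, and take $f=f^*$. Then $x_1>Q/2$, so $p(x_1+f^*)<C'(f^*)$ and $y_2<f^*=y_1$. Since also $y_0<y_1$, condition (a) fails. Marginal profit at output $Q$ is negative, so $x_1$ is interior. With $h=-p'/p$, its first-order condition is
\[
1-x_1h(x_1+y_0)-\frac{C'(x_1)}{p(x_1+y_0)}=0,
\]
where the price is positive. The function $h$ is strictly increasing, so the marginal profit at $x_1$ against $y_1>y_0$ is negative. (It is also negative if $p(x_1+y_1)\le0$.) Hence $x_2<x_1$, and (b) fails too.
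\end{proof}

\begin{remark}
For a constant marginal cost $c$, we have $f^*=Q/2$, and \eqref{eq:criterion} reads
\[
p(3Q/4)-c\le\frac Q2\,|p'(3Q/4)|.
\]
This holds whenever $|p'|\le2|p'(3Q/4)|$ on $[3Q/4,Q]$, and in particular whenever $p$ is convex. Linear $p$ gives \cite[Theorem 1]{YiWei}.
\end{remark}

\begin{remark}\label{rem:quadratic}
Let $p(q)=b-aq$ and $C(q)=cq+\eta q^2/2$, with $0\le c<b$ and $\eta\ge0$. Choose units so that $a=b-c=1$. Then $Q=1/(1+\eta)$ and $f^*=Q-Q^2/2$. Condition \eqref{eq:criterion} becomes $Q+f^*\ge1$, that is, $Q\ge2-\sqrt2$. In the original units, the exact threshold is $\eta\le a/\sqrt2$.
\end{remark}

\section{Level-\textit{k} Social Welfare Performance in a Network}\label{sec:network}
In a network, a delivery can rise at one level and fall at the next, so the order argument of Section \ref{sec:single} is not available. We work with the potential $\Phi$ instead. We first establish two lemmas on chains of best responses, then bound the losses, and finally show that the bounds are best possible.

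\subsection{Chains of best responses}
Fix any $y_0\in K$. For $\ell\ge1$, let $\bx_\ell=\bx(y_{\ell-1})$, with aggregate $x_\ell$, and let $y_\ell=\BB(x_\ell)$. In this section the index $\ell$ counts steps along this chain, and one step corresponds to two levels. Define
\begin{align*}
\Phi_{\ell,m}&=\Phi(\bx_\ell,y_m), & D(\ell,m)&=\Phi_{\ell,\ell}-\Phi_{\ell,m},\\
d_\ell&=\|y_\ell-y_{\ell-1}\|, & \delta_\ell&=\|x_{\ell+1}-x_\ell\|.
\end{align*}
Since $\Phi-W$ does not depend on $y$, the quantity $D(\ell,m)$ is the welfare lost by playing $y_m$ against $\bx_\ell$. By \eqref{eq:B},
\begin{equation}\label{eq:lower}
D(\ell,m)\ge\tfrac12\|y_\ell-y_m\|^2\qquad(\ell\ge1,\ m\ge0).
\end{equation}

\begin{lemma}\label{lem:steps}
For all $\ell,m\ge1$,
\[
D(\ell,m)\le\tfrac12\|x_\ell-x_m\|^2,\qquad d_{\ell+1}\le\delta_\ell\le d_\ell/\kappa .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:X}, $D(\ell,m)+D(m,\ell)=-\langle x_\ell-x_m,y_\ell-y_m\rangle$. Applying \eqref{eq:lower} to $D(m,\ell)$ gives
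\begin{align*}
D(\ell,m)&\le\|x_\ell-x_m\|\,\|y_\ell-y_m\|-\tfrac12\|y_\ell-y_m\|^2\\
&\le\tfrac12\|x_\ell-x_m\|^2.
\end{align*}
Together with \eqref{eq:lower}, this implies $d_{\ell+1}\le\delta_\ell$. Next, \eqref{eq:S} and \eqref{eq:X} give
\[
\kappa\delta_\ell^2\le(\Phi_{\ell+1,\ell}-\Phi_{\ell,\ell})+(\Phi_{\ell,\ell-1}-\Phi_{\ell+1,\ell-1})\le\delta_\ell d_\ell.\qedhere
\]
\end{proof}

Let $\sigma_n=1+\kappa+\dots+\kappa^{n-1}$. The next lemma is the main step of the analysis.

\begin{lemma}\label{lem:key}
For every $n\ge2$,
\[
D(n,0)\ge\Big(\frac{\sigma_n}{\sigma_{n-1}}\Big)^2D(n,1).
\]
\end{lemma}

\begin{proof}
Let $s=\|x_n-x_1\|$ and $e=\|y_{n-1}-y_1\|$. We proceed in three steps.

\textit{i) Accounting for the potential.} Telescoping along the chain gives
\begin{multline*}
D(n,0)=(\Phi_{1,0}-\Phi_{n,0})+\sum_{\ell=1}^{n}D(\ell,\ell-1)\\+\sum_{\ell=1}^{n-1}(\Phi_{\ell+1,\ell}-\Phi_{\ell,\ell}).
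\end{multline*}
We keep the term $D(n,n-1)$ and bound all the others by \eqref{eq:S} and \eqref{eq:lower}:
\[
2D(n,0)\ge\kappa s^2+\sum_{\ell=1}^{n-1}(d_\ell^2+\kappa\delta_\ell^2)+2D(n,n-1).
\]
Identity \eqref{eq:X} for the pairs $(\bx_n,y_{n-1})$ and $(\bx_1,y_1)$ yields
\[
D(n,1)-D(n,n-1)+D(1,n-1)\le se.
\]
Since $D(1,n-1)\ge e^2/2$, it follows that
\[
2D(n,n-1)\ge2D(n,1)-s^2+(s-e)^2.
\]
Combining the two estimates, we obtain
\begin{multline}\label{eq:gain}
2\big(D(n,0)-D(n,1)\big)\ge(\kappa-1)s^2+\kappa\sum_{\ell=1}^{n-1}\delta_\ell^2\\+\sum_{\ell=1}^{n-1}d_\ell^2+(s-e)^2 .
\end{multline}

\textit{ii) Comparison with geometric steps.} We use an elementary fact. Suppose $w_1\ge\dots\ge w_r\ge0$, and each partial sum of the real numbers $\alpha_1,\dots,\alpha_r$ is at least the corresponding partial sum of $w_1,\dots,w_r$. Then summation by parts gives
\begin{equation}\label{eq:abel}
\sum_\ell\alpha_\ell^2-\sum_\ell w_\ell^2\ge2\sum_\ell w_\ell(\alpha_\ell-w_\ell)\ge0.
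\end{equation}

Put $t=s/\sigma_{n-1}$. By Lemma \ref{lem:steps}, the ratios $\delta_\ell/\kappa^{n-1-\ell}$ are nonincreasing in $\ell$. Give the $\ell$-th ratio the weight $\kappa^{n-1-\ell}$. The weighted average over $1\le\ell\le n-1$ is at least $t$, because $\sum_{\ell=1}^{n-1}\delta_\ell\ge s$. The average over any initial segment is no smaller. Hence, for $1\le m\le n-1$,
\[
\sum_{\ell=1}^m\delta_\ell\ge t\sum_{\ell=1}^m\kappa^{n-1-\ell},\qquad
\sum_{\ell=1}^md_\ell\ge t\sum_{\ell=1}^m\kappa^{n-\ell},
\]
where the second bound uses $d_\ell\ge\kappa\delta_\ell$. Moreover, $e\le\sum_{\ell=2}^{n-1}d_\ell$, so
\[
\sum_{\ell=1}^{n-1}d_\ell+(s-e)\ge d_1+s\ge t\kappa^{n-1}+t\sigma_{n-1}=t\sum_{\ell=1}^n\kappa^{n-\ell}.
\]
We can therefore apply \eqref{eq:abel} to the sequences $(\delta_1,\dots,\delta_{n-1})$ and $(d_1,\dots,d_{n-1},s-e)$. This gives
\[
\sum_{\ell=1}^{n-1}\delta_\ell^2\ge t^2\sum_{m=0}^{n-2}\kappa^{2m},\quad
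\sum_{\ell=1}^{n-1}d_\ell^2+(s-e)^2\ge t^2\sum_{m=0}^{n-1}\kappa^{2m}.
\]

\textit{iii) Conclusion.} The right side of \eqref{eq:gain} is now at least
\[
t^2\big((\kappa-1)\sigma_{n-1}^2+\sigma_{2n-1}\big)=t^2(\sigma_n^2-\sigma_{n-1}^2).
\]
The equality follows from
\[
(\kappa^n-1)^2-\kappa(\kappa^{n-1}-1)^2=(\kappa-1)(\kappa^{2n-1}-1).
\]
Finally, Lemma \ref{lem:steps} gives $t^2=s^2/\sigma_{n-1}^2\ge2D(n,1)/\sigma_{n-1}^2$. Substituting this bound proves the lemma.
\end{proof}

\subsection{Bounds on the welfare loss}
For an odd gap $\Delta$, define
\[
\omega(\Delta)=\big(\kappa^{(1-\Delta)/2}-1\big)^2 .
\]

\begin{theorem}\label{thm:network}
In every networked market, for all level-0 behaviors, all $k$, and all odd $\Delta,\Delta'$ with $-k\le\Delta<\min\{0,\Delta'\}$,
\begin{equation}\label{eq:main}
L_k(\Delta')\le\frac{\omega(\Delta')}{\omega(\Delta)}\,L_k(\Delta).
\end{equation}
\end{theorem}

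\begin{proof}
First let $\Delta=1-2n$ with $n\ge2$, and start a chain at $y_0=q_B^{(k+\Delta)}$. Then $x_n=q_S^{(k)}$, $D(n,0)=L_k(\Delta)$ and $D(n,1)=L_k(\Delta+2)$. Since $\omega(1-2n)=(\kappa-1)^2\sigma_n^2$, Lemma \ref{lem:key} shows that $L_k(\Delta)/\omega(\Delta)$ is nonincreasing along the negative odd gaps. This proves \eqref{eq:main} for $\Delta'<0$. It also reduces the remaining cases to $\Delta=-1$.

The case $\Delta'=1$ is trivial, so let $\Delta'=1+2n$ with $n\ge1$. Start a chain at $y_0=q_B^{(k-1)}$, so that $x_1=q_S^{(k)}$. By Lemma \ref{lem:steps}, $\delta_\ell\le\kappa^{-\ell}d_1$, and
\begin{align*}
L_k(\Delta')=D(1,n+1)&\le\frac12\Big(\sum_{\ell=1}^n\delta_\ell\Big)^2\\
&\le\frac{(1-\kappa^{-n})^2}{(\kappa-1)^2}\cdot\frac{d_1^2}{2}.
\end{align*}
The first factor equals $\omega(\Delta')/\omega(-1)$. By \eqref{eq:lower}, the second is at most $D(1,0)=L_k(-1)$.
\end{proof}

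The constants depend only on $N$ and the two gaps. They do not depend on the size or topology of the network, the line limits, the costs or the demand slopes.

\begin{corollary}\label{cor:increasing}
In every networked market, $L_k(\Delta)\ge\kappa^2L_k(\Delta+2)$ for all odd $\Delta$ with $-k\le\Delta\le-1$. If $q_B^{(1)}=q_B^{(0)}$ or $q_S^{(1)}=q_S^{(0)}$, then for every $k$ the performance is weakly increasing along all gaps $-k\le\Delta\le1$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:main} and $\kappa^n-1\ge\kappa(\kappa^{n-1}-1)$.

If $q_B^{(1)}=q_B^{(0)}$, then $q_B^{(2m+1)}=q_B^{(2m)}$ for all $m$. Both orbits list the same outputs in the same order, so the second claim follows from the first.

If $q_S^{(1)}=q_S^{(0)}$, then $q_B^{(2m+2)}=q_B^{(2m+1)}$ and $q_S^{(2m+1)}=q_S^{(2m)}$ for all $m$. The even levels list all the planner's outputs in order, which settles odd $k$. For even $k$, the functions $W_k$ and $W_{k+1}$ differ by a constant, so we apply the result for $k+1$.
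\end{proof}

\begin{remark}
The extra hypothesis holds for a system operator with symmetric line limits, facing one firm with constant marginal cost $c_j<b_j$ at each bus $j$, when level-0 players choose the centers of their feasible sets. Indeed, $K=-K$ gives $q_B^{(0)}=0$, and the midpoint of $[0,(b_j-c_j)/a_j]$ is the firm's best response to $0$. For general level-0 behavior, the restriction to odd gaps cannot be removed even at one bus; see Section \ref{sec:numerical}.
\end{remark}

\subsection{Tightness}
Theorem \ref{thm:network} contains every bound of the form $L_k(\Delta')\le M\,L_k(\Delta)$ that is valid for two distinct odd gaps other than 1.

\begin{theorem}\label{thm:sharp}
Fix $N\ge1$ and distinct odd gaps $\Delta,\Delta'\ne1$.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta<\min\{0,\Delta'\}$, there is a one-bus market in which \eqref{eq:main} holds with equality and positive losses for every $k\ge-\Delta$.
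\item Otherwise, for every $M$ there are a level $k$ and a networked market, with at most two buses and one self-interested firm per bus, such that $L_k(\Delta')>M\,L_k(\Delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $p(q)=1-q$, zero costs, $N$ self-interested firms, all feasible sets equal to $[0,1]$, and $q_S^{(0)}=q_B^{(0)}=1/2$. Then $\BB(x)=1-x$ for $x\le1$, and $\BS(y)=(1-y)/\kappa$. Hence
\begin{equation}\label{eq:extremal}
1-q_B^{(\ell)}=\tfrac12\kappa^{-\lfloor\ell/2\rfloor}.
\end{equation}
For every odd $\Delta\ge-k$, it follows that
\[
L_k(\Delta)=\tfrac12\big(q_B^{(k+\Delta)}-q_B^{(k+1)}\big)^2=\tfrac12\big(1-q_B^{(k+1)}\big)^2\omega(\Delta).
\]
Part (ii) is proved in Appendix \ref{app:sharp}.
\end{proof}

For $N=1$, the market in part (i) is the duopoly of \cite{YiWei} with $f=Q$. That duopoly is therefore extremal among all networks with one self-interested firm per bus. Part (ii) with $\Delta>\Delta'\ge3$ shows that, beyond the peak, deeper reasoning can recover almost all of the welfare lost at a lower level. Theorem \ref{thm:single}(i) rules this out in a single market.

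\section{Comparison of More and Less Rational Planners}\label{sec:compare}
We now turn to Question 3. For networks and odd gaps, the answer follows from Theorem \ref{thm:network}.

\begin{corollary}\label{cor:compare}
In every networked market,
\[
L_k(1+2n)\le\kappa^{-2n}L_k(1-2n)\qquad\text{for }1\le n\le\tfrac{k+1}{2}.
\]
If $N=1$, every odd gap $\Delta'\ge1$ gives at least as much welfare as every odd gap $\Delta\le-1$. The latter statement fails for each $N\ge2$.
\end{corollary}

\begin{proof}
We have $\omega(1+2n)/\omega(1-2n)=\kappa^{-2n}$. For $\Delta'\ge1$ and $\Delta\le-1$, we also have $\omega(\Delta')<1$ and $\omega(\Delta)\ge\omega(-1)=1/N^2$. This proves the first two claims. In the market \eqref{eq:extremal}, $L_k(1+2n)/L_k(-1)$ tends to $N^2$ as $n\to\infty$, which proves the last.
\end{proof}

In a duopoly we can also compare gaps of different parity and allow nonlinear demand. The curvature of demand then matters.

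\begin{theorem}\label{thm:convex}
Consider a single market with one self-interested firm.
\begin{enumerate}[label=(\roman*)]
\item If $p$ is convex and $q_B^{(0)}\le q_B^{(1)}\le q_B^{(2)}$, then $L_k(\Delta')\le L_k(\Delta)$ whenever $-k\le\Delta\le-1$ and $\Delta'\ge0$.
\item Suppose $p$ is strictly concave, both firms have constant marginal cost $c=p(Q)$ and feasible set $[0,Q]$ with $Q>0$, and $q_S^{(0)}=q_B^{(0)}=Q/2$. Then, for every $k\ge1$, $L_k(\Delta')>L_k(-1)$ for all sufficiently large $\Delta'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $y=q_B^{(k-1)}$, $x=q_S^{(k)}=\BS(y)$ and $t=x+y$.

(i) By Theorem \ref{thm:single}, the planner's outputs are nondecreasing, and it suffices to treat $\Delta=-1$ and $\Delta'\ge1$. Let $y'=q_B^{(k+\Delta')}$. We may assume $y'>y$. Let $\tilde y=q_B^{(k+\Delta'-2)}\in[y,y']$, $\tilde x=\BS(\tilde y)$ and $\tilde t=\tilde x+\tilde y$. Lemma \ref{lem:single} gives $\tilde t\ge t$. We claim that
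\begin{equation}\label{eq:half}
x-\tilde x\le(\tilde y-y)/2 .
\end{equation}
This is clear if $\tilde x=x$. If $\tilde x<x$, the firm's first-order conditions and the convexity of $C_1$ and $p$ give
\begin{align*}
p(t)+xp'(t)&\ge C_1'(x)\ge C_1'(\tilde x)\ge p(\tilde t)+\tilde xp'(\tilde t)\\
&\ge p(t)+(\tilde t-t+\tilde x)\,p'(t).
\end{align*}
Since $p'(t)<0$, we obtain $x\le\tilde t-t+\tilde x$, which is \eqref{eq:half}.

As $y'=\BB(\tilde x)>0$, the planner's first-order condition and \eqref{eq:half} imply
\[
C_B'(y')\le p(\tilde x+y')\le p\big(x+\tfrac{y+y'}{2}\big).
\]
By Jensen's inequality,
\begin{align*}
W_k(y')-W_k(y)&=\int_y^{y'}\big(p(x+z)-C_B'(z)\big)\,dz\\
&\ge(y'-y)\Big(p\big(x+\tfrac{y+y'}{2}\big)-C_B'(y')\Big)\ge0 .
\end{align*}

(ii) For $0\le z<Q$ we have $0<\BS(z)<Q-z$, so $T(z)=Q-\BS(z)$ lies in $(z,Q)$. The map $T$ is continuous, and $q_B^{(0)}=q_B^{(1)}=Q/2$. Hence $q_B^{(\ell)}<Q$ for all $\ell$, and $q_B^{(\ell)}\to Q$. The firm's first-order condition and strict concavity give
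\[
x|p'(t)|=p(t)-c>(Q-t)|p'(t)|,
\]
so $t+x>Q$. By Jensen's inequality,
\begin{align*}
W_k(Q)-W_k(y)&=\int_t^{x+Q}(p(z)-c)\,dz\\
&\le(Q-y)\Big(p\big(\tfrac{t+x+Q}{2}\big)-c\Big)<0 .
\end{align*}
The claim follows from the continuity of $W_k$.
\end{proof}

\begin{remark}
Part (i) applies to the duopoly of \cite{YiWei} at every capacity, because there
\[
f/2\le\min\{Q/2,f\}\le\min\{Q/2+f/4,f\}.
\]
Thus no amount of excess reasoning is worse than being less rational than the opponent. The remaining gap, $\Delta=0$, cannot be ranked uniformly against the gaps above the peak. In the market \eqref{eq:extremal} with $N=1$, it is strictly better than every $\Delta\ge2$ when $k$ is even, and strictly worse when $k$ is odd.
\end{remark}

\section{Numerical Studies}\label{sec:numerical}
We give two examples in which all values are exact.

First, let $p(q)=1-q$ and $C(q)=q^2/2$, which lies beyond the threshold of Remark \ref{rem:quadratic}. Here $Q=1/2$. Take $f=3/8$ and midpoint level-0 outputs. The planner's outputs at levels 0 to 3 are $3/16$, $3/8$, $35/96$ and $3/8$. Against a level-0 firm, levels 1 and 3 are optimal, but level 2 is not. Against a level-2 firm, welfare falls when the planner moves from level 1 to level 2. Both halves of single-peakedness fail, and only across parities, as Theorem \ref{thm:single} predicts.

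Next, consider two load buses with inverse demands $52-q$ and $32-q$. Each has one self-interested firm with zero cost, whose level-0 output is half of the demand intercept. The planner reaches each bus over a line of capacity 29. Its first 42 units are free, and each further unit costs 10. Table \ref{tab:example} lists the responses. They can be checked from the prices: at each bus the price equals a common marginal cost of the planner, except that it may be higher behind a congested line.

\begin{table}[ht]
\centering
\caption{The two-bus example. The last three columns give the welfare loss of a planner of level 1, 3 and 5.}
\label{tab:example}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccccc}
\hline
$k$ & $q_S^{(k)}$ & $q_B^{(k+1)}$ & Prices & 1 & 3 & 5\\
\hline
0 & $(26,16)$ & $(26,16)$ & $(0,0)$ & 0 & 16.5 & 9\\
2 & $(13,8)$ & $(29,14)$ & $(10,10)$ & 6.5 & 0 & 0.5\\
4 & $(11.5,9)$ & $(29,13)$ & $(11.5,10)$ & 13.5 & 0.5 & 0\\
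6 & $(11.5,9.5)$ & $(29,13)$ & $(11.5,9.5)$ & 15 & 1 & 0\\
\hline
\end{tabular}
\end{table}

Against level-0 firms, the loss rises to 16.5 and then falls to 9. The level-3 planner expects high prices and uses its expensive units. The level-5 planner expects more private supply at bus 2 and cannot increase its delivery to bus 1, so it stops using them. The other rows agree with Theorem \ref{thm:network}, which requires $L_2(3)\le L_2(-1)/4$ and $L_4(-1)\le L_4(-3)/9$.

\section{Conclusion}\label{sec:conclusion}
We have identified when welfare is single-peaked in the planner's reasoning depth in a single market with log-concave inverse demand and convex costs. For networks with linear demand, we have found the best constant in every comparison between the losses at two odd gaps. Along these gaps, welfare rises toward its peak in every network, while its decline after the peak can fail with two buses. Reasoning too deeply by an even number of levels costs at most as much as falling short by the same number. Our results do not cover nonlinear demand in networks, or firms at one bus that reason about one another with finite depth. Both are natural directions for further work.

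\appendices

\section{Proof of Lemma \ref{lem:single}}\label{app:single}
\begin{proof}
On the interval where $p>0$, the function $h=-p'/p$ is positive and nondecreasing. Suppose firm $i$ supplies $z$, the other suppliers' outputs are fixed, and the total is $t$. The firm's marginal profit is $p(t)+zp'(t)-C_i'(z)$. If $p(t)\le0$, this is nonpositive, and it is negative for $z>0$. If $p(t)>0$, it has the sign of
\begin{equation}\label{eq:sign}
1-zh(t)-C_i'(z)/p(t),
\end{equation}
which is strictly decreasing in $z$ and nonincreasing in $t$. As the firm raises its output, its marginal profit therefore vanishes at most once, and can only pass from positive to negative. The first-order condition is thus necessary and sufficient for a best response.

For a given total $t$, that condition says that $z$ equals
\[
\phi_i(t)=\underset{0\le z\le\bar x_i}{\arg\max}\ \big\{p(t)z+\tfrac12p'(t)z^2-C_i(z)\big\}.
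\]
The objective is jointly continuous and strictly concave in $z$, so $\phi_i$ is single-valued and continuous. It is nonincreasing where $p>0$, by \eqref{eq:sign}, and it is zero elsewhere. The equilibria given $y$ are exactly the profiles $(\phi_i(t))_i$ with
\[
t-\sum\nolimits_i\phi_i(t)=y .
\]
The left side is continuous, is nonpositive at $t=0$, and increases at least as fast as $t$. Hence there is a unique solution $t(y)$, and it is increasing in $y$. Thus $\BS(y)=\sum_i\phi_i(t(y))$ is nonincreasing and $y+\BS(y)=t(y)$ is increasing. Together these imply that $\BS$ is $1$-Lipschitz.

The planner's marginal welfare $p(x+y)-C_B'(y)$ is strictly decreasing in both $x$ and $y$. So $\BB$ is single-valued and nonincreasing. Let $x<x'$, $y=\BB(x)$ and $y'=\BB(x')$, and suppose that $x'+y'<x+y$. Then $y'<y$, and optimality gives
\[
p(x'+y')\le C_B'(y')\le C_B'(y)\le p(x+y).
\]
This contradicts $p'<0$. Hence $x+\BB(x)$ is nondecreasing, and $\BB$ is $1$-Lipschitz.
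\end{proof}

\section{Proof of Lemma \ref{lem:potential}}\label{app:potential}
\begin{proof}
With $\beta_j=b_j/a_j$, we have $u(q)=\langle\beta,q\rangle-\frac12\|q\|^2$ and $\pi_i=\langle\beta-x-y,x^i\rangle-C_i(x^i)$. Expanding the squares shows that $\Phi-\pi_i$ does not depend on $x^i$. It also shows that the only term of $\Phi$ involving both $\bx$ and $y$ is $-\langle x,y\rangle$, which proves \eqref{eq:X}.

Fix $y$ and write $\Phi(\bx,y)=G(\bx)-\sum_iC_i(x^i)$, where $G$ is a strictly concave quadratic function. The unique maximizer $\bx(y)$ of $\Phi(\cdot,y)$ is an equilibrium. Conversely, an equilibrium $\bx$ satisfies
\[
\nabla_iG(\bx)^\top(z^i-x^i)\le C_i(z^i)-C_i(x^i)\quad\text{for all }z^i\in X_i .
\]
Summing over $i$ and using the concavity of $G$ shows that $\bx$ maximizes $\Phi(\cdot,y)$. The equilibrium is therefore unique.

The function $\Phi(\bx,\cdot)+\frac12\|\cdot\|^2$ is concave, so optimality of $\BB(x)$ gives \eqref{eq:B}. Likewise, $\Phi(\bx,y)+\frac12\|x\|^2+\frac12\sum_i\|x^i\|^2$ is concave in $\bx$. With $v^i=x^i-x^i(y)$, optimality of $\bx(y)$ gives
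\[
\Phi(\bx(y),y)-\Phi(\bx,y)\ge\tfrac12\Big\|\sum\nolimits_iv^i\Big\|^2+\tfrac12\sum\nolimits_i\|v^i\|^2 .
\]
At each bus, at most $N$ of the vectors $v^i$ have a nonzero coordinate. The Cauchy--Schwarz inequality yields $\sum_i\|v^i\|^2\ge\|\sum_iv^i\|^2/N$, and \eqref{eq:S} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}(ii)}\label{app:sharp}
\begin{proof}
Either $\Delta'<0$ and $\Delta>\Delta'$, or both gaps are at least 3.

\textit{i) $\Delta'<0$ and $\Delta>\Delta'$.} Take $p(q)=1-q$, zero costs, one self-interested firm with feasible set $[0,1]$, and $K=[0,1/2]$. Let $q_S^{(0)}=1/2$ and $q_B^{(0)}=1/4$. The firm never supplies more than $1/2$, so $q_B^{(\ell)}=1/2$ for all $\ell\ge1$. For $k=-\Delta'$ we obtain $L_k(\Delta')>0=L_k(\Delta)$.

\textit{ii) $\Delta=1+2r$ and $\Delta'=1+2r'$ with distinct $r,r'\ge1$.} Let $\tau_m=2-2^{1-m}$, so that $\tau_0=0$ and $\tau_{m+1}=1+\tau_m/2$. Set
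\[
(\alpha,g)=\begin{cases}(2,\tau_r),&\text{if }r'<r,\\(1,2),&\text{if }r'>r.\end{cases}
\]
For a parameter $\theta\ge2$, let $v=(2\theta+2\alpha,\,2\theta-2)$. Bus $j\in\{1,2\}$ has inverse demand $2v_j-q$ and one self-interested firm with zero cost, feasible set $[0,2v_j]$ and level-0 output $v_j$. The planner has
\begin{gather*}
K=v+Z,\qquad Z=[0,g]\times[-\tau_r,0],\\
C_B(v+z)=\theta\,(z_1+z_2)^+ .
\end{gather*}
We claim that $q_B^{(1+2m)}=v+z^m$ for all $m\ge0$, where
\[
z^m=\big(\min\{\alpha\tau_m,g\},\ -\min\{\tau_m,\tau_r\}\big).
\]
Note that $z^0=0$, and that for $m\ge1$,
\begin{equation}\label{eq:total}
z_1^m+z_2^m=\begin{cases}(\tau_r-\tau_m)^+,&\text{if }r'<r,\\(\tau_m-\tau_r)^+,&\text{if }r'>r.\end{cases}
\end{equation}

Against level 0, welfare equals a constant minus
\begin{equation}\label{eq:loss0}
\tfrac12\|z\|^2+\theta(z_1+z_2)^+ .
\end{equation}
This proves the claim for $m=0$. Suppose it holds for $m$. The firms respond with $(v-z^m)/2$, which is feasible. The planner then minimizes
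\[
\tfrac12\big\|\tfrac12(v+z^m)-z\big\|^2+\theta(z_1+z_2)^+
\]
over $z\in Z$. Replace $(z_1+z_2)^+$ by its lower bound $z_1+z_2$. The minimizer of the modified problem is the projection of $(\alpha,-1)+z^m/2$ onto $Z$. Because $g\le2\alpha$, its first coordinate is
\[
\min\{\alpha\tau_{m+1},\ \alpha+g/2,\ g\}=\min\{\alpha\tau_{m+1},g\}.
\]
Because $\tau_r\le2$, its second coordinate is $-\min\{\tau_{m+1},\tau_r\}$. The minimizer is thus $z^{m+1}$. By \eqref{eq:total}, the lower bound is exact at this point, so $z^{m+1}$ also solves the original problem. This proves the claim.

The loss $L_0(1+2m)$ is the value of \eqref{eq:loss0} at $z^m$. Both coordinates of $z^m$ have absolute value at most 2, so \eqref{eq:total} gives
\[
L_0(\Delta)\le4,\qquad L_0(\Delta')\ge\theta\,|\tau_r-\tau_{r'}| .
\]
Taking $\theta$ large completes the proof.
\end{proof}

\end{document}
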